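# Strong convergence to common zeros of analytic accretive mappings: the exact threshold for regularly growing resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Tan showed that their scheme for common zeros of finitely many m-accretive mappings on a Hilbert space converges weakly when the viscosity weights are summable and the resolvent parameters $r_n$ tend to infinity. We ask how fast $r_n$ must grow for the convergence to be strong for all analytic mappings. If $\rho_n=\log r_{n+1}/\log r_n-1$ is nonincreasing, this happens if and only if $\sum\rho_n^{4/3}=\infty$. For $r_n=\exp(\exp(n^\gamma))$ the condition is $\gamma\ge1/4$. Below the threshold, strong convergence fails for the gradient of a single entire convex function, so the proximal point algorithm has the same threshold. A second example, with two mappings, shows that the monotonicity of $\rho_n$ can neither be omitted nor be replaced by any lower bound on $r_n$.

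**MSC:** 47H05; 47H09; 47J25

**Keywords:** accretive mapping; analytic mapping; common zero; proximal point algorithm; strong convergence; counterexample

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $H_{\mathbb C}$ is its complexification, to which $\langle\cdot,\cdot\rangle$ is extended bilinearly. The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence. The letter $C$ denotes positive constants that may change from line to line.

A mapping $A:H\to H$ is *accretive* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *m-accretive* if, in addition, $I+rA$ is onto for all $r>0$. In that case the resolvent $J_r^A=(I+rA)^{-1}$ is nonexpansive and its fixed points are the zeros of $A$. Every continuous accretive mapping on $H$ is m-accretive [1].

A mapping or function is *analytic at* $p\in H$ if it agrees near $p$ with a bounded holomorphic one defined on a ball of $H_{\mathbb C}$ centred at $p$. It is *entire* if it has a holomorphic extension to $H_{\mathbb C}$ that is bounded on bounded sets. By Cauchy's estimates, an entire function has an entire gradient.

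The basic method for finding a zero of $A$ is the proximal point algorithm

$$x_{n+1}=J^A_{r_n}x_n. \tag{1.1}$$

If $A$ has a zero and $\inf r_n>0$, it converges weakly [2]. Strong convergence needs more, for instance linearity of $A$ [3]. For gradient flows, evenness of the potential suffices [4], as does a weakened form of evenness [5].

Güler [6] used an example of Baillon [7] to show that (1.1) with bounded parameters need not converge strongly. Hundal [8] did the same for alternating projections, which led to further proximal examples [9, 10]. Simpler examples were recently given by Bauschke and Tung [11, 12]. These constructions do not provide analytic mappings. Nor does analyticity give convergence in the usual way, because the Łojasiewicz inequality can fail in Hilbert space [13].

For several mappings, Zegeye and Shahzad [14] iterated an average of resolvents with an anchor term. Wei and Tan [15] combined a product and an average,

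$$S_r=J_r^{A_m}\cdots J_r^{A_1},\qquad W_r=a_0I+a_1J_r^{B_1}+\cdots+a_lJ_r^{B_l},$$

where $a_j\in(0,1)$ and $\sum a_j=1$, in the scheme

$$\begin{cases}y_n=\beta_nf(x_n)+(1-\beta_n)S_{r_n}x_n,\\ u_n=\vartheta_nf(y_n)+(1-\vartheta_n)W_{r_n}y_n,\\ x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n.\end{cases}\tag{A}$$

Here $r_n>0$, $f$ is a contraction, the $A_i$ and $B_j$ are m-accretive, and their set $D$ of common zeros is nonempty. In [15] these are self-mappings of a closed convex set. The range of $I+A_1$ then lies in twice that set, so the set is $H$. Their weak convergence theorem assumes that $r_n\to\infty$ and

$$\alpha_n,\beta_n,\vartheta_n\in[0,1),\qquad\sum_{n}(\alpha_n+\beta_n+\vartheta_n)<\infty. \tag{1.2}$$

This paper asks whether the speed at which $r_n\to\infty$ can make that convergence strong. We assume (1.2) and let $\{\rho_n\}$ be positive and nonincreasing.

- If $\log r_{n+1}\ge(1+\rho_n)\log r_n>0$ eventually and $\sum\rho_n^{4/3}=\infty$, then (A) converges strongly whenever the mappings are analytic at the points of $D$ (Theorem 2.1).
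- If $r_n\to\infty$, $\log r_{n+1}\le(1+\rho_n)\log r_n$ eventually and $\sum\rho_n^{4/3}<\infty$, then strong convergence fails for the gradient of some entire convex function (Theorem 2.2).
- If $m\ge2$ and the weights in (1.2) vanish, no lower bound on $r_n$ alone guarantees strong convergence for entire mappings (Theorem 2.3).

We know of no published determination of this threshold, even for (1.1).

Informally, the exponent arises as follows. Suppose the iterates make a quarter turn in $N$ steps while $\log\log r_n$ increases by $\theta$. Their norm then drops by about $1/N+\theta^2$, the second term being forced by analyticity. With $\theta=N\rho$, the smallest loss per step is of order $\rho^{4/3}$.

The proofs use four known facts.

**Lemma 1.1** ([15, Theorem 2.1]) *If* (1.2) *holds and $r_n\to\infty$, then every sequence generated by* (A) *converges weakly to a point of $D$.*

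**Lemma 1.2** *If $A$ is m-accretive, then for all $x,z,z'\in H$ and $r>0$,*

$$\|J_r^Ax-z'\|\le\|x-z\|+\|z'+rAz'-z\|.$$

This holds because $z'=J_r^A(z'+rAz')$. We call the last term the *defect* of the step from $z$ to $z'$.

**Lemma 1.3** (two-constants estimate) *Let $g$ be holomorphic near the disc $|z|\le b$. Suppose that $|g|\le M$ on this disc and $|g|\le Me^{-K}$ on $[0,b]$, where $K\ge0$. Then*

$$|g(z)|\le M\exp\bigl(-K+2K\sqrt{|z|/b}\bigr),\qquad|z|\le b.$$

*Proof* Take $b=M=1$. On the upper half of the unit disc, $\omega(w)=\frac2\pi\arg\frac{1+w}{1-w}$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc, and $\omega(w)\le\frac4\pi\arcsin|w|\le2|w|$. The maximum principle gives $\log|g(w^2)|\le-K(1-\omega(w))$. □

For $s\in\mathbb C$ write $2s-1=\cos\zeta$, and put $\tau_j(s)=\cos j\zeta$ and $G(s)=|\operatorname{Im}\zeta|$. Thus $\tau_j$ is the Chebyshev polynomial of $[0,1]$, $G$ vanishes exactly on $[0,1]$, and $e^{G(s)}\le4|s|+3$. Put $G^*(s,t)=\max\{G(s),G(t)\}$.

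**Lemma 1.4** (Bernstein's estimates)

(i) *We have $|\tau_j^{(i)}(s)|\le(2j^2)^ie^{jG(s)}$ for $j\ge1$ and $i=0,1,2$. For real $s\notin[0,1]$, $|\tau_j(s)|=\cosh(jG(s))$.*

(ii) *Let $F$ be holomorphic near $\{G^*\le\kappa\}$, bounded by $M$ on this set, and real on $[0,1]^2$. Then $F=\sum c_{jk}\tau_j(s)\tau_k(t)$ locally uniformly on $\{G^*<\kappa\}$, with real coefficients satisfying $|c_{jk}|\le4Me^{-\kappa(j+k)}$. For polynomials, the coefficient bound also holds with $\kappa=0$.*

For (i), note that $\tau_j'$ is a combination of $\tau_0,\dots,\tau_{j-1}$ with nonnegative coefficients of sum $2j^2$. Part (ii) is the Fourier expansion of the even periodic function $F(\frac{1+\cos\zeta_1}2,\frac{1+\cos\zeta_2}2)$, with the coefficients estimated by shifting the contours.

## 2 Strong convergence theorem and counterexamples

The first lemma takes the place of the evenness assumptions of [4, 5].

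**Lemma 2.1** *Let $A:H\to H$ be accretive and analytic at $0$, with $A0=0$, and let $M>0$. There is a constant $C$ with the following property. If $1\le r<r'$ and the numbers $\|x\|$, $\|y\|$, $r\|Ay\|$, $r'\|Ax\|$ are at most $M$, then*

$$-\langle rAy,x\rangle\le C\theta^{-2}\langle rAy,y\rangle+C\theta^{-4}(r/r')^{1/4},\qquad\theta=1-\frac{\log r}{\log r'}. \tag{2.1}$$

*Proof* Put $L=\log r'$, so that $r=e^{(1-\theta)L}$. Choose $b\in(0,1/2]$ such that $A$ has a bounded holomorphic extension to the ball of radius $3bM$. Define

$$z=sx+ty,\qquad g(s,t)=\langle Az,y-z\rangle.$$

Then $g$ is holomorphic near the bidisc $|s|,|t|\le b$, and $|g|\le C$ there. All constants in this proof depend only on $A$ and $M$.

We have $t(y-z)=s(z-x)+(1-s-t)z$. Hence accretivity gives, for real $s,t\in[-b,b]$,

$$t\,g(s,t)\ge s\langle Ax,z-x\rangle\ge-Ce^{-L}\quad\text{if }s\ge0, \tag{2.2}$$

$$g(s,t)\le\langle Ay,y-z\rangle\le C/r. \tag{2.3}$$

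Fix $s\in[0,b]$ and let $h(t)=tg(s,t)$. By (2.2) and (2.3), $|h|\le C/r$ on $[0,b]$. Put $\delta=b\theta^2/256$, so that $2\sqrt{\delta/b}=\theta/8$. Lemma 1.3 gives $|h(t)|\le Ce^{-L+9\theta L/8}$ for complex $|t|\le\delta$. By Cauchy's estimates,

$$|h(t)-t\,g(s,0)|\le Ce^{-L+9\theta L/8}|t/\delta|^2,\qquad|t|\le\delta/2.$$

Take $t$ real, with $|t|=\frac\delta2e^{-\theta L/2}$ and $tg(s,0)\le0$. Using (2.2), we obtain

$$\delta|g(s,0)|\le Ce^{-L+5\theta L/8},\qquad0\le s\le b.$$

A second application of Lemma 1.3, now to $\delta g(\cdot,0)$, gives $\delta|g(-\delta,0)|\le Ce^{-L+3\theta L/4}$. The first inequality of (2.3) at $(-\delta,0)$ therefore yields

$$-\delta\langle Ay,x\rangle\le\langle Ay,y\rangle+C\delta^{-1}e^{-L+3\theta L/4}.$$

Multiply by $r/\delta$ and note that $re^{-L+3\theta L/4}=(r/r')^{1/4}$. □

**Theorem 2.1** *Let $A_i,B_j:H\to H$ be m-accretive and analytic at every point of $D\neq\emptyset$. Let $f$ be a contraction, and let* (1.2) *hold. Suppose that*

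$$\log r_{n+1}\ge(1+\rho_n)\log r_n>0 \tag{2.4}$$

*for all large $n$, where $\{\rho_n\}$ is positive and nonincreasing and $\sum\rho_n^{4/3}=\infty$. Then every sequence generated by* (A) *converges strongly to a point of $D$.*

*Proof* We may assume that $\rho_n\le1$ and, after dropping finitely many terms, that (2.4) holds for all $n$. Since $\sum\rho_n=\infty$, we have $r_n\to\infty$. By Lemma 1.1 and a translation, we may assume $x_n\rightharpoonup0\in D$. The rest of the proof has three steps.

Step 1. The residuals are square summable.

Write $A_{m+j}=B_j$, and put $c_i=1$ for $i\le m$ and $c_{m+j}=a_j$. Let $w_{n,0}=x_n$ and

$$w_{n,i}=J_{r_n}^{A_i}w_{n,i-1}\ \ (1\le i\le m),\qquad w_{n,m+j}=J_{r_n}^{B_j}y_n,\qquad g_{n,i}=r_nA_iw_{n,i}.$$

All these sequences are bounded. With $\varepsilon_n=\alpha_n+\beta_n+\vartheta_n$, the scheme gives

$$\|y_n-w_{n,m}\|+\|x_{n+1}-W_{r_n}y_n\|\le C\varepsilon_n.$$

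The $i$th resolvent sends $w_{n,i}+g_{n,i}$ to $w_{n,i}$, and $\langle g_{n,i},w_{n,i}\rangle\ge0$. By convexity of $\|\cdot\|^2$,

$$\|x_{n+1}\|^2\le\|x_n\|^2-\sum_ic_i\bigl(\|g_{n,i}\|^2+2\langle g_{n,i},w_{n,i}\rangle\bigr)+C\varepsilon_n.$$

Hence $\lim\|x_n\|$ exists, and the numbers $d_n\ge0$ given by

$$d_n^2=\varepsilon_n^2+\sum_i\bigl(\|g_{n,i}\|^2+\langle g_{n,i},w_{n,i}\rangle\bigr)$$

satisfy $\sum d_n^2<\infty$. Moreover,

$$\Bigl\|x_{n+1}-x_n+\sum_ic_ig_{n,i}\Bigr\|\le C\varepsilon_n,\qquad\|x_{n+1}-x_n\|+\|w_{n,i}-x_n\|\le Cd_n. \tag{2.5}$$

Step 2. An estimate for $\|x_N\|^2$.

For $n<N$ put $\theta_{n,N}=1-\log r_n/\log r_N$. Apply Lemma 2.1 to each $A_i$, with $y=w_{n,i}$ and $x=w_{N,i}$. Together with (2.5), this gives

$$\langle x_{n+1}-x_n,x_N\rangle\le C\bigl(\varepsilon_n+d_nd_N+\theta_{n,N}^{-2}d_n^2+\theta_{n,N}^{-4}(r_n/r_N)^{1/4}\bigr). \tag{2.6}$$

Let $P$ run through the powers of $2$, and write $\sigma=\sigma_P=\rho_{2P}$. Call $P$ *good* if $\sigma\ge P^{-5/6}$. By Cauchy condensation, $\sum_PP\sigma_P^{4/3}=\infty$. The values of $P$ that are not good contribute at most $\sum_PP^{-1/9}<\infty$. Thus

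$$\sum_{P\text{ good}}P\sigma_P^{4/3}=\infty. \tag{2.7}$$

Let $P$ be good and $P<N\le2P$. From (2.4),

$$\theta_{n,N}^{-1}\le1+\frac1{(N-n)\sigma}\le2P,\qquad\log r_N\ge(1+\sigma)^P\log r_1\ge2^{P^{1/6}}\log r_1.$$

Since $r_n/r_N=\exp(-\theta_{n,N}\log r_N)$, the sum over $n<N$ of the last terms in (2.6) is at most

$$CP^5\exp\bigl(-2^{P^{1/6}}(\log r_1)/(8P)\bigr),$$

which tends to $0$ as $P\to\infty$.

Fix $K$ and put $p=\lceil\sigma^{-2/3}\rceil\le2P^{5/9}$. For large good $P$ we have $N-p>P/2>K$. Sum (2.6) over $K\le n\le N-p$, and use $\|x_{n+1}-x_n\|\le Cd_n$ for $N-p<n<N$. Because $\langle x_K,x_N\rangle\to0$, we get

$$\|x_N\|^2\le C\sum_{n\ge K}(\varepsilon_n+d_n^2)+C(X_N+Y_N+Z_N)+o(1). \tag{2.8}$$

Here $C$ does not depend on $K$, the term $o(1)$ tends to $0$ uniformly in $N$ as $P\to\infty$, and

$$X_N=d_N\sum_{n<N}d_n,\qquad Y_N=\sum_{N-p<n<N}d_n,\qquad Z_N=\sigma^{-2}\sum_{n\le N-p}\frac{d_n^2}{(N-n)^2}.$$

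Step 3. $x_n\to0$.

Let a bar denote the mean over $P<N\le2P$, and put

$$E_P=\sum_{P/2<n\le2P}d_n^2,\qquad q_P=\frac{E_P}{P\sigma^{4/3}}.$$

Square summability gives $\sum_{n\le2P}d_n=o(\sqrt P)$, so $\overline X\le P^{-1}(\sum_{n\le2P}d_n)^2\to0$. This treatment of $X_N$ is a form of an argument of Jones [16]. Next,

$$\overline Y\le\frac pP\sqrt{2PE_P}\le C\sqrt{q_P},\qquad\overline Z\le\sigma^{-2}\Bigl(\frac4{P^2}\sum_nd_n^2+\frac{2E_P}{pP}\Bigr)\le CP^{-1/3}+2q_P.$$

Since $\sum_PE_P<\infty$, (2.7) shows that $q_P\to0$ along some sequence of good $P$. Averaging (2.8) and passing to the limit along this sequence, we obtain

$$\lim_n\|x_n\|^2\le C\sum_{n\ge K}(\varepsilon_n+d_n^2).$$

Letting $K\to\infty$ finishes the proof. □

**Remark 2.1** Our first example follows Baillon's plan [7] of chaining planar convex functions, each of which turns the orbit through a right angle. Here the planar pieces must be convex polynomials, and their degrees must be small enough to match Lemma 2.1. The next two lemmas provide them.

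Let $0<\eta\le1/4$ and $\lambda\ge\eta^{-2}$. On the half-plane $t>-\eta$, use the polar coordinates $s=R\sin\psi$, $t+\eta=R\cos\psi$, where $|\psi|<\pi/2$. Define

$$\Phi(s,t)=\Phi_{\eta,\lambda}(s,t)=R\,h(\psi),\qquad h(\psi)=\cosh\lambda\psi-1.$$

The radial and angular components of $\nabla\Phi$ are $h$ and $h'$. The Hessian has eigenvalues $0$ and $(h+h'')/R$, so $\Phi$ is convex.

At a point $(s,0)$ with $0\le s\le1$ we have $0\le\psi\le(\pi-\eta)/2$. Also $\|\nabla\Phi\|\le\lambda e^{\lambda|\psi|}$ and $\lambda\eta\ge\sqrt\lambda$. Thus, for $s,t\in[0,1]$ and an absolute constant $C$,

$$\nabla\Phi(0,t)=0,\qquad e^{-\pi\lambda/2}\|\nabla\Phi(s,0)\|\le\lambda e^{-\sqrt\lambda/2}\le C\eta. \tag{2.9}$$

**Lemma 2.2** *For each $b\in(0,1/2]$ there is $\eta_0\in(0,1/4]$ with the following property. Let $0<\eta\le\eta_0$, $\lambda\ge\eta^{-2}$, and*

$$e^{-\pi\lambda/2}=\Gamma_0<\Gamma_1<\dots<\Gamma_N=1,\qquad\Gamma_i\le e^{\eta\lambda}\Gamma_{i-1}.$$

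*Then there are points $z_0=(b,0),z_1,\dots,z_N$ in $[0,1]^2$ such that*

$$z_{i-1}=z_i+(\Gamma_i-\Gamma_{i-1})\nabla\Phi(z_i),\qquad\|z_N-(0,b)\|\le6\eta.$$

*Proof* We construct the polar coordinates $(R_i,\psi_i)$ of $z_i$ inductively, keeping $0<\psi_i\le\psi_0$ and

$$R_0-2\eta(\psi_0-\psi_i)\le R_i\le R_0,\qquad(\Gamma_i-\Gamma_0)h'(\psi_i)\le\psi_0-\psi_i. \tag{2.10}$$

These conditions hold for $i=0$. Since $b\le R_0\le b+\eta$, they imply for small $\eta$ that

$$b/2\le R_i\le1,\qquad\Gamma_i\sinh\lambda\psi_i\le\frac12+\frac\pi{2\lambda}\le1. \tag{2.11}$$

Suppose $z_{i-1}$ is given. With $\gamma=\Gamma_i-\Gamma_{i-1}$ and $\delta=\psi_{i-1}-\psi_i$, the equation for $z_i$ reads

$$R_{i-1}\sin\delta=\gamma h'(\psi_i),\qquad R_i=R_{i-1}\cos\delta-\gamma h(\psi_i).$$

The first equation has a solution $\delta\in(0,\psi_{i-1})$ by the intermediate value theorem. As $\sinh\lambda\psi_i\le e^{-\lambda\delta}\sinh\lambda\psi_{i-1}$, (2.11) for $i-1$ gives

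$$\tfrac b2\sin\delta\le\lambda e^{\lambda(\eta-\delta)}.$$

If $\delta\ge2\eta$, this yields $b\eta/2\le\lambda e^{-\sqrt\lambda}\le C\eta^2$, which is false for small $\eta$. Hence $\delta<2\eta$.

Since $h(\psi_i)\le h'(\psi_i)/\lambda$, the second equation gives

$$R_{i-1}\ge R_i\ge R_{i-1}-\delta^2/2-\delta/\lambda\ge R_{i-1}-2\eta\delta.$$

Also $\gamma h'(\psi_i)\le\delta$ and $h'(\psi_i)\le h'(\psi_{i-1})$. This proves (2.10) for $i$.

For $0\le\psi<\pi/2$ we have $h\le\psi h'\le h'\tan\psi$, so $\partial_t\Phi=h\cos\psi-h'\sin\psi\le0$. The second coordinate of $z_i$ is therefore nondecreasing in $i$, and $z_i\in[0,1]^2$. Finally, $\psi_N\le1/\lambda\le\eta$ by (2.11), and $|R_N-b|\le\pi\eta$ by (2.10). This gives the bound for $z_N$. □

**Lemma 2.3** *There is an absolute constant $C_0$ with the following property. If $0<\eta\le1/4$ and $\eta^{-2}\le\lambda\le\chi$, then some strictly convex polynomial $p$ on $\mathbb R^2$ satisfies $p(0)=0$, $\nabla p(0)=0$ and*

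$$\|\nabla p-\nabla\Phi_{\eta,\lambda}\|\le e^{-\chi}\quad\text{on }[0,1]^2, \tag{2.12}$$

$$|p(s,t)|\le U^{C_0\chi/\sqrt\eta}\quad\text{for }U\ge2\text{ and complex }|s|,|t|\le U. \tag{2.13}$$

*Proof* Put $\kappa=\sqrt\eta/8$. All constants in this proof are absolute.

Step 1. $\Phi$ extends holomorphically to a neighbourhood of $\{G^*\le\kappa\}$, and $|\Phi|\le e^{4\lambda}$ on this set.

Let $2s-1=\cos\zeta$ with $|\operatorname{Im}\zeta|\le\kappa$, and define $s_0\in[0,1]$ by $2s_0-1=\cos\operatorname{Re}\zeta$. Since $|\sin\operatorname{Re}\zeta|\le2\sqrt{s_0}$,

$$|s-s_0|\le\kappa^2/2+2\kappa\sqrt{s_0}\le s_0/4+\eta/8.$$

Define $t_0$ in the same way. The numbers $w_\pm=t+\eta\pm\mathrm is$ differ from $t_0+\eta\pm\mathrm is_0$ by at most $(s_0+t_0+\eta)/4$, so they avoid $(-\infty,0]$. With principal logarithms, the formulas

$$R=\exp\frac{\log w_++\log w_-}2,\qquad\psi=\frac{\log w_+-\log w_-}{2\mathrm i}$$

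give the extension. We have $|R|\le3$ and $|\operatorname{Re}\psi|<\pi$, so $|\Phi|\le6e^{\pi\lambda}\le e^{4\lambda}$. The real points of the set satisfy $t\ge-\eta/8$, so they lie in the half-plane on which $\Phi$ is convex.

Step 2. Truncation of the Chebyshev series.

Let $q$ be the part of the expansion of $\Phi$ with $j+k\le d$, where $d\ge2$. Put $\epsilon=C_1e^{4\lambda}\kappa^{-6}e^{-\kappa d/4}$, with $C_1$ large. At real points with $G^*\le\kappa/2$, Lemma 1.4 gives

$$\|\nabla(q-\Phi)\|+\|\nabla^2(q-\Phi)\|\le Ce^{4\lambda}\sum_{n>d}n^5e^{-\kappa n/2}\le\epsilon.$$

At real points with $G^*>\kappa/2$, it gives

$$\|\nabla^2q\|\le Ce^{4\lambda}\kappa^{-6}e^{dG^*}\le\epsilon e^{2dG^*}.$$

Hence $\nabla^2q\succeq-\epsilon e^{2dG^*}I$ on all of $\mathbb R^2$.

Step 3. Restoring convexity.

Let

$$v(s,t)=1+\tau_d(s)^2+\tau_d(t)^2+5d^4(s^2+t^2).$$

On $[0,1]$ we have $(\tau_d^2)''\ge-8d^4$. Outside $[0,1]$ we have $\tau_d\tau_d''\ge0$, because all zeros of both factors lie in $[0,1]$. Thus $\nabla^2v\succeq2I$, and so $\nabla^2(v^2)\succeq4vI$. By Lemma 1.4(i), $4v>e^{2dG^*}$ on $\mathbb R^2$. It follows that $q+\epsilon v^2$ is strictly convex.

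Subtract from $q+\epsilon v^2$ its first-order Taylor polynomial at $0$, and call the result $p$. Since $\nabla\Phi(0)=0$, on $[0,1]^2$ we have

$$\|\nabla p-\nabla\Phi\|\le C\epsilon d^8\le Ce^{4\lambda}\kappa^{-14}e^{-\kappa d/8}.$$

As $\kappa^{-1}\le8\lambda^{1/4}$, (2.12) holds for $d=\lceil C_2\chi/\kappa\rceil$ with $C_2$ large. Then $\deg p\le4d$ and $|p|\le e^{5\chi}$ on $[0,1]^2$. By Lemma 1.4,

$$|p(s,t)|\le4(4d+1)^2e^{5\chi}(4U+3)^{4d}$$

for $|s|,|t|\le U$, which gives (2.13). □

**Theorem 2.2** *Fix $m,l$, the numbers $a_j$, and weights satisfying* (1.2). *Suppose that $r_n\to\infty$ and*

$$\log r_{n+1}\le(1+\rho_n)\log r_n$$

*for all large $n$, where $\{\rho_n\}$ is positive and nonincreasing and $\sum\rho_n^{4/3}<\infty$. Then there exist an entire convex function $\phi$ on $\ell^2$, with unique minimizer $0$, and a point $x_1$ with the following property. If $A_1=\nabla\phi$, and $f$ and the remaining mappings are zero, then the sequence generated by* (A) *satisfies*

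$$x_n\rightharpoonup0,\qquad\inf_n\|x_n\|>0.$$

*Proof* The construction has four steps.

Step 1. Division of the indices into blocks.

Put $T_n=e+r_1+\dots+r_{n-1}$ and $\Lambda_n=\log T_n$. For large $n$ we have $r_n\le T_n^{1+\rho_{n-1}}$. Replace $\rho_n$ by $\max\{\rho_{n-1},n^{-4/5}\}$, which preserves monotonicity and the convergence of $\sum\rho_n^{4/3}$. Then, for some $k_1$ and all $n\ge k_1$,

$$n^{-4/5}\le\rho_n\le1,\qquad\Lambda_{n+1}\le(1+\rho_n)\Lambda_n+1. \tag{2.14}$$

The products $\Pi_n=\prod_{k_1\le i<n}(1+\rho_i)$ are at least $C^{-1}\exp(n^{1/5})$, so $\sum1/\Pi_n<\infty$. Dividing the last inequality of (2.14) by $\Pi_{n+1}$ and summing, we get $\Lambda_n\le M\Pi_n$ for some $M$.

Define

$$\theta_j=\rho_{k_j}^{1/3},\qquad k_{j+1}=k_j+\lceil\theta_j^{-2}\rceil,\qquad\mu_j=M\exp\Bigl(2\sum_{i<j}\theta_i\Bigr).$$

The sequence $\{\theta_j\}$ is nonincreasing, and

$$\sum_{k_j<n\le k_{j+1}}\rho_n^{4/3}\ge\theta_{j+1}^4\theta_j^{-2}\ge\theta_{j+1}^2-(\theta_j^2-\theta_{j+1}^2).$$

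Hence $\sum\theta_j^2<\infty$. Since $\Pi_{k_{j+1}}\le e^{2\theta_j}\Pi_{k_j}$, we have $\mu_j\ge M\Pi_{k_j}\ge\Lambda_{k_j}$. Together with $\theta_j\ge k_j^{-4/15}$, this also gives $\theta_j^5\mu_j\to\infty$.

Let $n_j$ be the largest $n$ with $\Lambda_n\le\mu_j$. Then $n_j\ge k_j$. For large $j$, (2.14) gives

$$\Lambda_{n+1}-\Lambda_n\le\theta_j^3\mu_{j+1}+1\le2\theta_j^3\mu_j,\qquad n_j\le n\le n_{j+1}.$$

It follows that

$$\lambda_j:=\frac2\pi(\Lambda_{n_{j+1}}-\Lambda_{n_j})\sim\frac4\pi\theta_j\mu_j.$$

Choose a positive summable sequence $\{\eta_j\}$ with $\eta_j/\theta_j^2\to\infty$, and put $\chi_j=\lambda_j+2\lambda_{j+1}=O(\theta_j\mu_j)$. For large $j$ we then have

$$\lambda_j\ge\eta_j^{-2},\qquad\Lambda_{n+1}-\Lambda_n\le\eta_j\lambda_j\quad(n_j\le n<n_{j+1}), \tag{2.15}$$

and

$$\chi_j/\sqrt{\eta_j}=o(\Lambda_{n_{j+1}}). \tag{2.16}$$

Step 2. Definition of $\phi$.

Put $c_n=(1-\alpha_n)(1-\beta_n)(1-\vartheta_n)$, $b_n=\frac12\prod_{i<n}c_i$ and $b=\lim b_n>0$. Take $J$ so large that (2.15) holds and $\eta_j\le\eta_0(b)$ for all $j\ge J-1$. We shall enlarge $J$ in Step 4. The constants $C$ below do not depend on it.

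Let $\{e_j\}_{j\ge J}$ be an orthonormal basis of $\ell^2$. Let $\Phi_j=\Phi_{\eta_j,\lambda_j}$, and let $p_j$ be given by Lemma 2.3 with $\chi=\chi_j$. Put $\omega_j=1/T_{n_{j+1}}$, so that $\omega_j/\omega_{j-1}=e^{-\pi\lambda_j/2}\to0$. Define

$$\phi(x)=\sum_{j\ge J}\omega_j\,p_j\bigl(\langle x,e_j\rangle,\langle x,e_{j+1}\rangle\bigr).$$

On any ball of $H_{\mathbb C}$, (2.13) and (2.16) bound the $j$th term by $\omega_j^{1/2}$ for all large $j$. Thus $\phi$ is entire. It is convex, vanishes at $0$ and is positive elsewhere. With $A=\nabla\phi$, we have $D=\{0\}$, and (A) becomes $x_{n+1}=c_nJ_{r_n}^Ax_n$.

Step 3. The $j$th block carries $be_j$ close to $be_{j+1}$.

Identify $(s,t)\in[0,1]^2$ with $z=se_j+te_{j+1}$. Only the terms with indices $j-1$, $j$ and $j+1$ contribute to $Az$, the first being absent if $j=J$. By (2.9), (2.12) and the choice of $\chi_{j-1}$,

$$\begin{aligned}\|\omega_j^{-1}Az-\nabla\Phi_j(z)\|&\le e^{\pi\lambda_j/2}\|\nabla p_{j-1}(0,s)\|+e^{-\chi_j}+e^{-\pi\lambda_{j+1}/2}\|\nabla p_{j+1}(t,0)\|\\&\le C(\eta_{j-1}+\eta_j+\eta_{j+1})=:\epsilon_j.\end{aligned}$$

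By (2.15), Lemma 2.2 applies to $\Gamma_i=\omega_jT_{n_j+i}$, where $0\le i\le n_{j+1}-n_j$. Let $z_i$ be the resulting points. For $n=n_j+i-1$ we have $\Gamma_i-\Gamma_{i-1}=\omega_jr_n$, so the step from $z_{i-1}$ to $z_i$ has defect at most $\omega_jr_n\epsilon_j$. Lemma 1.2 gives

$$\|x_{n+1}-z_i\|\le\|x_n-z_{i-1}\|+\omega_jr_n\epsilon_j+2(1-c_n).$$

The sum of $\omega_jr_n$ over the block is at most $1$. Therefore

$$\|x_{n_{j+1}}-be_{j+1}\|\le\|x_{n_j}-be_j\|+\epsilon_j+6\eta_j+2\sum_{n_j\le n<n_{j+1}}(1-c_n). \tag{2.17}$$

Step 4. Choice of the starting point.

Let $x_1=\frac12e_J$. By Lemma 1.2,

$$\|x_{n+1}-b_{n+1}e_J\|\le\|x_n-b_ne_J\|+r_n\|A(b_ne_J)\|.$$

By (2.9) and (2.12), $T_{n_J}\|A(se_J)\|\le C\eta_J$ for $0\le s\le1$. Hence

$$\|x_{n_J}-be_J\|\le C\eta_J+b_{n_J}-b.$$

The errors in (2.17) are summable. For $J$ large enough we therefore have $\|x_{n_j}-be_j\|\le b/2$ for all $j\ge J$. Since $\|x_n\|$ is nonincreasing, $\|x_n\|\ge b/2$ for all $n$. On the other hand, $x_n\rightharpoonup0$ by Lemma 1.1. □

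**Corollary 2.1** *Fix $m,l$, the numbers $a_j$, and weights satisfying* (1.2). *Let $1<r_n\to\infty$, and suppose that $\rho_n=\log r_{n+1}/\log r_n-1$ is nonincreasing. The following are equivalent:*

(i) *In every real Hilbert space,* (A) *converges strongly for all $x_1$, all contractions $f$, and all analytic accretive $A_i,B_j$ with a common zero.*

(ii) *The algorithm* (1.1) *converges strongly from every starting point whenever $A$ is the gradient of an entire convex function on $\ell^2$ that has a minimizer.*

(iii) $\sum\rho_n^{4/3}=\infty$.

*For $r_n=\exp(\exp(n^\gamma))$ with $\gamma>0$, each of* (i) *and* (ii) *holds if and only if $\gamma\ge1/4$.*

*Proof* The $\rho_n$ are positive because $r_n\to\infty$. The equivalences follow from Theorems 2.1 and 2.2, which cover (1.1) when the viscosity weights and the other mappings are zero. For $0<\gamma<1$, the sequence $\rho_n$ decreases and $\rho_n\sim\gamma n^{\gamma-1}$. For $\gamma\ge1$, (2.4) holds with $\rho_n=1$. □

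The last theorem shows that fast growth does not suffice if it comes in rare jumps.

**Theorem 2.3** *Let $m\ge2$ and $\alpha_n=\beta_n=\vartheta_n=0$, and let $\{F_n\}$ be any positive sequence. There exist*

- *a nondecreasing sequence $r_n\ge\max\{F_n,2\}$ with $r_{n+1}\ge r_n^2$ infinitely often,*
- *entire accretive mappings $A_1,A_2$ on $\ell^2$ whose only common zero is $0$, and*
- *a starting point $x_1$,*

*such that* (A)*, with the remaining mappings zero, gives $x_n\rightharpoonup0$ and $\inf_n\|x_n\|>0$.*

*Proof* Let $b=1/2$ and $\eta_j=2^{-j}\eta$ for $j\ge1$, where $0<\eta\le\eta_0(b)$ is small. The constants $C$ below are absolute.

Step 1. A fast turn followed by a slow turn in $\mathbb R^3$.

Choose the following, in order:

- integers $N_j$ with $\lambda_j:=\frac2\pi\log(N_j+1)\ge\eta_j^{-2}$;
- numbers $K_j>0$ with $N_jK_j^{-2}\le\eta_j$;
- integers $N_j'\ge N_j$ such that $\omega_j:=\pi/(2N_j')$ satisfies $\omega_j(N_j+K_{j+1}^2)\le\eta_j$;
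- polynomials $p_j$ given by Lemma 2.3 for $\eta_j,\lambda_j$, with $e^{-\chi}\le\eta_j/N_j'$.

Define an accretive mapping on $\mathbb R^3$ by

$$\Theta_j(s,t,u)=\Bigl(\frac{\nabla p_j(s,t)}{N_j+1},0\Bigr)+\omega_j(0,u,-t)+\bigl(K_j^{-2}s,\ \omega_j^2K_{j+1}^2t,\ 0\bigr).$$

Apply Lemma 2.2 with $\Gamma_i=(i+1)/(N_j+1)$. For $\Theta_j$ and $r=1$, each of the $N_j$ steps along the points $(z_i,0)$ has defect at most $4\eta_j/N_j$. By (2.9), each of the $N_j'$ steps along the points $(0,b\cos i\omega_j,b\sin i\omega_j)$ has defect at most

$$\eta_j/N_j'+\omega_j^2+\omega_j^2K_{j+1}^2\le C\eta_j/N_j'.$$

Lemma 1.2 therefore gives

$$\bigl\|(I+\Theta_j)^{-(N_j+N_j')}(b,0,0)-(0,0,b)\bigr\|\le C\eta_j. \tag{2.18}$$

Step 2. $(I+\Theta_j)^{-1}$ is a limit of products of two resolvents.

Let $\{e_j,e_j',e_j''\}_{j\ge1}$ be an orthonormal basis. Let $A_2$ be the orthogonal projection onto the closed span of the $e_j''$. Put $h_j=e_j+K_je_j''$, $\Psi_0x=\langle x,h_1\rangle h_1$, and, for $j\ge1$,

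$$\Psi_jx=\frac{\nabla_x\,p_j(\langle x,e_j\rangle,\langle x,e_j'\rangle)}{N_j+1}+\omega_j\bigl(\langle x,h_{j+1}\rangle e_j'-\langle x,e_j'\rangle h_{j+1}\bigr).$$

These are accretive polynomial mappings that vanish at $0$.

Suppose that positive numbers $Q_0=1,Q_1,\dots,Q_{j-1}$ have been chosen. The mapping $\Psi=\sum_{i<j}Q_i^{-1}\Psi_i$ takes its values in

$$E=\operatorname{span}\bigl(\{e_i,e_i':i<j\}\cup\{h_i:i\le j\}\bigr).$$

Its zero set is $E^\perp$. Indeed, by strict convexity, $\langle\Psi x,x\rangle=0$ forces $x$ to be orthogonal to $h_1$ and to all $e_i,e_i'$ with $i<j$. The equation $\Psi x=0$ then forces orthogonality to $h_2,\dots,h_j$. The converse inclusion is clear.

Identify $\operatorname{span}\{e_j,e_j',e_{j+1}\}$ with $\mathbb R^3$, and fix $x$ in it. As $Q\to\infty$, the points $(I+\Psi_j+Q\Psi)^{-1}x$ stay in a bounded subset of a finite-dimensional space. Every cluster point $y$ satisfies

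$$y\in E^\perp,\qquad y+\Psi_jy-x\in E.$$

By accretivity, at most one $y$ has these properties. If $(s,t,u)=(I+\Theta_j)^{-1}x$, then

$$y=se_j+te_j'+ue_{j+1}-K_j^{-1}s\,e_j''+\omega_jK_{j+1}t\,e_{j+1}''$$

has them, since substitution gives $y+\Psi_jy-x=-K_j^{-2}s\,h_j$. Also $J_Q^{A_2}\to I-A_2$ in operator norm. Hence

$$J_Q^{A_2}(I+\Psi_j+Q\Psi)^{-1}x\to(I+\Theta_j)^{-1}x. \tag{2.19}$$

The mappings are nonexpansive and the limit preserves $\mathbb R^3$. So each fixed power converges on $\mathbb R^3$ as well.

Step 3. Choice of $r_n$ and $A_1$.

Put $n_1=1$ and $n_{j+1}=n_j+N_j+N_j'$. Choose $Q_j$ inductively, so large that the following hold:

(a) $Q_j\ge Q_{j-1}^2+1$, and $Q_j\ge F_n$ for $n_j\le n<n_{j+1}$.

(b) For $Q=Q_j$, the $(N_j+N_j')$th power of the mapping on the left of (2.19) sends $be_j$ to within $C\eta_j$ of $be_{j+1}$. This is possible by (2.18).

(c) On the ball of radius $j$ in $H_{\mathbb C}$, the quantity $\|Q_j^{-1}\Psi_jx\|$ is at most $2^{-j}$, and at most $2^{-j}\eta_i/(Q_iN_i')$ for each $1\le i<j$.

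Set $r_n=Q_j$ for $n_j\le n<n_{j+1}$, and let $A_1=\sum_{j\ge0}Q_j^{-1}\Psi_j$. This mapping is accretive, and it is entire by (c). The equations $A_2x=0$ and $\langle A_1x,x\rangle=0$ imply $x=0$, so $D=\{0\}$.

The orbit in (b), including its intermediate points, stays in the unit ball. By (c), the terms of $A_1$ with index above $j$ give each of its steps a defect of at most $\eta_j/N_j'$. There are at most $2N_j'$ steps, so Lemma 1.2 gives

$$\|x_{n_{j+1}}-be_{j+1}\|\le\|x_{n_j}-be_j\|+C\eta_j.$$

Take $x_1=be_1$ and $\eta$ so small that $C\eta\le b/2$. Since $\|x_n\|$ is nonincreasing, $\|x_n\|\ge b/2$ for all $n$. Finally, $x_n\rightharpoonup0$ by Lemma 1.1. □

**Remark 2.2** By Theorem 2.2, the conclusion of [15, Theorem 2.1] cannot be made strong for $r_n=n$, $2^n$ or $n!$, even for one entire gradient. By Theorem 2.1, it is strong for all analytic mappings when $r_n=\exp(\exp(n^{1/4}))$, although $\log r_{n+1}/\log r_n\to1$ for this sequence. The parameters of Theorem 2.3 satisfy condition (iii) of Corollary 2.1, so the monotonicity assumption there cannot be dropped. We do not characterize the irregular sequences $\{r_n\}$ that force strong convergence.
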